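\documentclass[10pt]{article}
\usepackage[left=2.2cm,right=2.2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[authoryear,square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\lf}{\operatorname{lf}}

\begin{document}

\title{A Sharp Threshold for Community Search with Biased Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Community search asks for one designated community of a graph, given node weights that are larger on average inside it. Ray, Sanghavi and Shakkottai solved this problem in the stochastic block model when the weights are nearly noiseless and the graph can be clustered without them.

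We determine how much noisy weights are worth. Let $\lambda$ be the signal-to-noise ratio of the target, scaled so that the Kesten--Stigum bound is $\lambda=1$. Let $\chi$ be the chi-square divergence between the weight distributions inside and outside the target, and let $\lambda_*<1$ solve $(1+\chi)\lambda_*e^{1-\lambda_*}=1$. Above $\lambda_*$, under mild growth conditions, a linear-time algorithm finds the target with a vanishing fraction of errors, whatever the number and sizes of the other communities. Below $\lambda_*$, in the balanced model with many (but fewer than $\sqrt n$) communities, low-degree polynomials in the graph fail, even if they may depend arbitrarily on the weights.
\end{abstract}

\section{Introduction}\label{sec:intro}

Community detection divides a graph into groups of densely connected nodes. The {\em search problem} of \citet{RSS} asks for just one group, the {\em target}. Each node carries a random weight, and the target is the community whose weights have the largest mean.

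The main theorem of \citet{RSS} recovers the target in a stochastic block model, with a vanishing fraction of errors, under two strong conditions. Every weight must be much closer to its mean than the gap between the means. The graph must also be informative enough for unsupervised methods to find every community. The theorem therefore leaves open whether noisy weights allow recovery from a weaker graph, and how much weaker it may be.

We answer these questions with an explicit threshold. For $\chi>0$, define $\lambda_*(\chi)\in(0,1)$ by
\begin{equation}\label{eq:star}
(1+\chi)\,\lambda_*\,e^{1-\lambda_*}=1 .
\end{equation}
This function is continuous and decreasing. It equals $1-\sqrt{2\chi}+O(\chi)$ as $\chi\to0$, and $(1+o(1))/(e\chi)$ as $\chi\to\infty$.

{\bf Our contributions} are the following.
\begin{itemize}
\item[(i)] Suppose the target's mean weight exceeds the background mean by $\theta$ standard deviations. We give a linear-time algorithm, {\em Tree Search}, that succeeds when the signal-to-noise ratio $\lambda$ exceeds $\lambda_*(\theta^2)$ (Theorem~\ref{thm:main}). Any fixed bias thus gives recovery strictly below the Kesten--Stigum bound $\lambda=1$. The result covers sparse and dense graphs and arbitrary sizes of the other communities.
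\item[(ii)] One more round of voting gives exact recovery under a logarithmic degree condition (Theorem~\ref{thm:exact}). If the weight distributions are known, $\theta^2$ may be replaced by their chi-square divergence (Corollary~\ref{cor:chi}).
\item[(iii)] We prove a lower bound with the same constant $\lambda_*$ for estimators of low degree in the graph (Theorem~\ref{thm:lower}). The proof uses a closed-form certificate built from the 2-connected blocks of a graph.
\end{itemize}

\subsection{Related work}

{\bf Unsupervised graph clustering:} For a growing number $k$ of equal communities, \citet{CMSW} give efficient partial recovery in sparse graphs when $\lambda>1$. They prove low-degree hardness when $\lambda<1$ and $k\le n^{1/2-\Omega(1)}$. For $k\gg\sqrt n$ the threshold is different \citep{CMSW,CGV}. \citet{MPZ} recover large communities in the presence of many small ones, with logarithmic losses.

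{\bf One hidden community:} For a single dense subgraph in an Erd\H{o}s--R\'enyi graph, message passing has threshold $\lambda=1/e$ \citep{DM,HWX}. \citet{KACS} add side information to this model. The result closest to ours is that of \citet{SN}, who show that side information moves the belief propagation threshold to $1/(e(1+\chi))$, with a converse for local algorithms. The role of the chi-square divergence comes from their work. Section~\ref{sec:comparison} explains why their threshold does not carry over to the search problem.

{\bf Side information in block models:} \citet{KMS} showed that revealed labels allow partial recovery below the Kesten--Stigum bound when there are many communities. \citet{MX} study local algorithms with noisy labels, and \citet{GJ} study exact recovery with general side information, both for two communities. We know of no earlier sharp threshold for search with noisy weights among many communities.

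{\bf Techniques:} We use the low-degree framework for estimation of \citet{SW22} and the dual certificate method of \citet{SW25}, which \citet{CMSW} extended to many communities. Our certificate is a new instance of that method. Tree polynomials appear in \citet{DM} and \citet{SW25}. We evaluate them by color coding \citep{AYZ}, which \citet{HS} applied to block models. Repeated voting on fresh nodes is in the spirit of \citet{DGP}. The hold-out step for exact recovery is standard; see \citet{HWX}.

\section{Settings and Algorithm}\label{sec:algo}

{\bf Stochastic Block Model:} The graph $G=(V,E)$ has $n$ nodes, divided into communities $V_1,\dots,V_k$ of arbitrary sizes. Write $u\sim v$ if $u$ and $v$ share a community. Edges are independent, with probability $p$ if $u\sim v$ and $q$ otherwise, where $0<q<p<1$. The adjacency matrix is $X$. All parameters may depend on $n$, and ``w.h.p.'' means with probability $1-o(1)$.

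{\bf Target community and side information:} The target is $V_1$, and node $j$ has a real weight $w_j$. The algorithm knows $p$, $q$ and a number $s$ with $|V_1|=(1+o(1))s$. It does not know $k$ or the other sizes. Put
\[
g=p-q,\qquad \nu=q(1-q),\qquad \kappa=sg,\qquad d=n\nu+\kappa,\qquad
\lambda=\frac{\kappa^2}{d},\qquad I=\frac{\kappa^2}{s\nu+\kappa}.
\]
In a sparse graph with equal communities, $d$ is asymptotically the average degree and $\lambda$ is the Kesten--Stigum ratio. The quantity $I$ is the signal-to-noise ratio for classifying one node when the rest of the target is known. Note that $I\le\kappa\le s$ and
\begin{equation}\label{eq:edge}
\E(X_{uv}-q)=g\one\{u\sim v\},\qquad \E(X_{uv}-q)^2\le\nu+g\one\{u\sim v\}.
\end{equation}
For $v\notin S$ let $\Delta_S(v)=\sum_{u\in S}(X_{uv}-q)$.

\subsection{Algorithm}

{\bf Intuition behind the method:} This paragraph is heuristic and is not used in the proofs. Suppose the weights have mean $\theta$ in the target, and mean $0$ and variance $1$ elsewhere. Set $Y_{uv}=\kappa(X_{uv}-q)/d$. Suppose each node holds a message with mean $y$ in the target, and with mean $0$ and variance $y$ elsewhere. Multiplying the messages by $Y$ gives a nearly Gaussian field $h_v$ of variance $x=\lambda y$. Its mean is $x$ in the target and $0$ elsewhere. Take $(1+\theta w_v)e^{h_v-x/2}-1$ as the next message. Subtracting $1$ keeps the mean at zero in every other community, whatever its size. The resulting recursion is
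\[
x\longmapsto\lambda\big((1+\theta^2)e^x-1\big),
\]
and it diverges exactly when $\lambda>\lambda_*(\theta^2)$.

{\bf Two issues:} First, the iteration reuses edges. We replace it by a sum over trees of bounded size, which reaches a small constant error, and then vote on fresh edges. Second, a much larger community amplifies fluctuations. We remove most of its nodes by a degree test. Given a set $Z$, call $v\notin Z$ {\em $B$-light} if $\Delta_Z(v)\le B\kappa$.

{\bf Node factors:} The weights enter through two factors $\psi_u,\phi_u$ at each node, with nominal target means $a,b$. Let $[w]_L$ denote $w$ clipped to $[-L,L]$. For a fixed bias $\theta$ we take a large constant $L$ and set
\begin{equation}\label{eq:factors}
\psi_u=\theta[w_u]_L,\qquad \phi_u=1+\psi_u,\qquad a=\theta^2,\qquad b=1+\theta^2 .
\end{equation}
When $\theta\to\infty$ we first discard nodes of small weight or large degree, as specified in the proof of Theorem~\ref{thm:main}. We then take $\psi_u=\phi_u=a=b=1$.

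{\bf Scores:} A {\em leaf} of a rooted graph is a non-root node of degree one, and $\lf(\cdot)$ counts leaves. The other non-root nodes are {\em inner}. For a tree $T$ rooted at $v$ in the complete graph on $V$, let
\[
\Phi(T,v)=\prod_{e\in T}Y_e\prod_{u\text{ leaf}}\psi_u\prod_{u\text{ inner}}\phi_u .
\]
Also let
\[
t_m=\frac1{m!}\sum_T a^{\lf(T)}b^{m-\lf(T)},
\]
where the sum is over trees on $\{0,\dots,m\}$ rooted at $0$.

Fix $m$ and put $\pi_m=(m+1)!/(m+1)^{m+1}$. Draw $\lceil1/\pi_m\rceil$ independent uniform colorings of the nodes with $m+1$ colors. Let $\omega(T)$ be $1/\pi_m$ times the fraction of these colorings in which the nodes of $T$ have distinct colors. On a node set $W$, the {\em tree score} is $\Psi/\mu$, where
\begin{equation}\label{eq:score}
\Psi(v)=\sum_{T}\omega(T)\Phi(T,v),\qquad \mu=(1-6\epsilon)^m\lambda^mt_m .
\end{equation}
Here $T$ ranges over the $m$-edge trees that contain $v$ and have all their nodes in $W$. When $\lambda$ is large we use the {\em linear score} $\psi/a$ instead.

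{\bf Constants:} The algorithm takes constants $\lambda_0\le\lambda$ and $\epsilon\le1/40$, with $1/\epsilon$ an integer. Define
\[
B=2+\sqrt{\frac2{\epsilon\lambda_0}},\quad M=\frac{4B}\epsilon,\quad
c_1=\frac1{512(16+1/\lambda_0)},\quad
\delta=\min\Big\{\frac1{32M},\frac{c_1^2\epsilon^2}{128}\Big\},\quad \xi=e^{-2c_1\epsilon I}.
\]
Let $\delta_t=4^{1-t}\delta$, and let $N$ be the least $t\geq1$ with $\delta_t\le1/I$. Set $\epsilon_t=2^{-t-1}\epsilon$ for $t\le N$, and $\epsilon_{N+1}=\epsilon/2$.

\begin{algorithm}[ht]
\KwIn{$X$, node factors, $p,q,s$, constants $\lambda_0,\epsilon,m$}
\KwOut{$\hat V_1$}
Assign each node independently to a uniformly random class modulo $1/\epsilon$\;
\For{each class $r$}{
Let $F,Z,H$ be the classes $r,r+1,r+2$, and $W$ the set of $B$-light nodes in the other classes\;
Put each $B$-light node of $H$ in at most one layer $H_1,\dots,H_{N+1}$, choosing $H_t$ with probability $\epsilon_t/\epsilon$. Set $H_{N+2}=F$\;
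Compute the tree score or the linear score on $W$, and call it $f$\;
$S_1\gets\{v\in H_1:\sum_{u\in W}f(u)(X_{uv}-q)\ge\kappa/2\}$\;
For $t=1,\dots,N+1$, set $S_{t+1}\gets\{v\in H_{t+1}:\Delta_{S_t}(v)\ge\epsilon_t\kappa/4\}$\;
If $n\xi\le s/I$, set $\hat V^{(r)}=S_{N+2}$. Otherwise let $\hat V^{(r)}$ be the largest connected component of the subgraph induced by the $I$-light nodes of $S_{N+2}$\;
}
Return $\hat V_1=\bigcup_r\hat V^{(r)}$\;
\caption{Tree Search}\label{alg:search}
\end{algorithm}

\section{Main Result}\label{sec:results}

We first give the recovery guarantees, then the lower bound, and then compare them with earlier results.

\subsection{Recovery using biased weights}

We use two conditions, in which $K$ and $c$ are positive constants.
\begin{itemize}
\item {\em (B1) Weight bias and variance:} The weights are independent of each other and of the graph. For a known $\theta>0$,
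\[
\E w_j\ge\theta,\quad \Var w_j\le K\quad(j\in V_1),\qquad\qquad
\E w_j\le0,\quad \Var w_j\le1\quad(j\notin V_1).
\]
This is the bias condition of \citet{RSS}, after shifting and scaling, together with a variance bound. The distributions may be unknown and may differ from node to node.
\item {\em (B2) Growth:} $s\ge n^c$ and $I\to\infty$. The second part is the usual requirement for a vanishing fraction of errors. For equal communities and $\lambda=\Theta(1)$, it says only that $k\to\infty$ and $d\to\infty$, however slowly.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix $\eta>0$. Assume (B1), (B2) and one of the following:
\begin{itemize}
\item[(a)] $\theta\to\infty$ and $\lambda\ge(1+\eta)\lambda_*(\theta^2)$;
\item[(b)] $\theta$ is fixed, $\E w_j=0$ for all $j\notin V_1$, and $\lambda\ge(1+\eta)\lambda_*(\theta^2)$;
\item[(c)] $\theta$ is fixed and $\lambda\ge C(\theta,K)$, a sufficiently large constant.
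\end{itemize}
Then Tree Search, with suitable constants, satisfies $|\hat V_1\triangle V_1|=o(s)$ w.h.p. It uses $O(n+|E|)$ arithmetic operations.
\end{theorem}

\begin{remark}
A bias of one standard deviation lowers the required signal-to-noise ratio to $\lambda_*(1)\approx0.232$. In case (a), $\lambda$ may tend to zero polynomially fast.
\end{remark}

The remaining errors can be removed when $I$ is at least logarithmic.

\begin{theorem}[Exact recovery]\label{thm:exact}
Under the assumptions of Theorem~\ref{thm:main}, suppose also that $I\ge21\log n$. Then Tree Search with a hold-out voting step returns exactly $V_1$ w.h.p., using $O(n+|E|)$ operations.
\end{theorem}

\subsection{Recovery using known weight distributions}

Suppose the weights are independent, with law $P$ in the target and law $Q$ elsewhere. Assume the likelihood ratio $\ell=dP/dQ$ exists, and that $\chi=\E_Q\ell^2-1$ lies in $(0,\infty)$.

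\begin{corollary}\label{cor:chi}
Let $P,Q$ be fixed and known. If (B2) holds and $\lambda\ge(1+\eta)\lambda_*(\chi)$, then the conclusion of Theorem~\ref{thm:main} holds. If also $I\ge21\log n$, so does that of Theorem~\ref{thm:exact}.
\end{corollary}

For example, the synthetic weights in the experiments of \citet{RSS} take their larger value with probability $0.8$ in the target and $0.2$ elsewhere. They have $\chi=2.25$ and $\lambda_*\approx0.129$. Theorems~\ref{thm:main} and~\ref{thm:exact} and Corollary~\ref{cor:chi} are proved in Appendix~\ref{app:scores}.

\subsection{A matching lower bound}

Now give the nodes independent uniform labels $\sigma_j\in[k]$, and let $V_i=\{j:\sigma_j=i\}$ and $s=n/k$. Given the labels, draw the graph and the weights independently as above. The laws $P,Q$ may now depend on $n$. Fix a node $o$ and let $y=\one\{\sigma_o=1\}$.

A {\em degree-$D$ estimator} is a square-integrable function $f(X,w)$ that, for each $w$, is a polynomial of degree at most $D$ in $X$. Its dependence on the weights is unrestricted.

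\begin{theorem}\label{thm:lower}
Fix $\eta>0$. Suppose that $\chi$ is bounded away from $0$, that $I\to\infty$, and that
\[
\lambda\le(1-\eta)\lambda_*(\chi),\qquad 1\le D=o\Big(\min\Big\{k,\frac n{\lambda k^2}\Big\}\Big).
\]
Then, for large $n$, every degree-$D$ estimator satisfies
\[
\E(f-y)^2\ge\frac1k\Big(1-\frac{3(1+\chi)}k\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The estimator $f=0$ has error $1/k$, whereas $o(s)$ misclassified nodes correspond to error $o(1/k)$. So for $\chi=o(k)$, degree-$D$ estimators are asymptotically no better than the trivial one. If $n^{\Omega(1)}\le k\le n^{1/2-\Omega(1)}$, the degree may be a power of $n$.

This matches Corollary~\ref{cor:chi}. It also matches Theorem~\ref{thm:main}(a) and (b) when $\theta^2=o(k)$. Indeed, let $P$ be the point mass at $\theta$, and let $Q$ put mass $1/(1+\theta^2)$ at $\theta$ and the rest at $-1/\theta$. Then $Q$ has mean $0$ and variance $1$, and $\chi=\theta^2$. As usual, a low-degree bound is evidence of computational hardness and is not a proof against all efficient algorithms.

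\subsection{Comparison}\label{sec:comparison}

Let $\alpha_{\min}$ and $\alpha_{\max}$ be the smallest and largest community fractions. Condition (A3) of \citet{RSS} can be written as
\[
\frac{(\alpha_{\min}n)^2g^2}{np}=\tilde\Omega\Big(\frac{\alpha_{\max}^2}{\alpha_{\min}^2}\cdot\frac{p^2}{g^2}\Big).
\]
The left side is at most $\lambda$, and $\lambda\le I$. With its logarithmic factors, (A3) therefore implies $\lambda\to\infty$ and (B2). Theorem~\ref{thm:main} removes the logarithms, both ratios on the right, and all dependence on the other communities.

Their condition (A2), as used in their proof, puts every weight within $o(1)$ times the gap of its own mean. The weights alone then separate the target. Under (B1) with fixed $\theta$, thresholding the weights can misclassify a constant fraction of all nodes. The running time also falls from $O(n^2k)$ to $O(n+|E|)$. The inputs differ: their algorithm needs $k$ and a threshold, while ours needs $p,q,s$ and the normalization in (B1).

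The unsupervised low-degree threshold is $\lambda=1$ for $k\le n^{1/2-\Omega(1)}$ \citep{CMSW}. Theorem~\ref{thm:main}(b) goes below it for every $\theta>0$, and does so with a vanishing fraction of errors.

\citet{SN} treat a graph with no other communities, with $p/q$ bounded and $np=n^{o(1)}$. There the target nodes have larger degrees than the rest. This clue disappears when other communities have the same size. Since $\lambda_*=e^{\lambda_*}/(e(1+\chi))$, Theorem~\ref{thm:lower} shows that low-degree estimators cannot reach their threshold in the block model. Corollary~\ref{cor:chi} shows that the other communities never cost more than this factor $e^{\lambda_*}$.

\section{Conclusion and Discussion}

Biased weights move the threshold for community search from $1$ to $\lambda_*$. A linear-time algorithm attains this value, and low-degree estimators cannot improve on it in the range of Theorem~\ref{thm:lower}.

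Three questions remain. {\em (A)} When $\theta$ is fixed and the background means differ, we prove recovery only above a large constant. The sharp constant in that case is open. {\em (B)} The lower bound needs $D=o(k)$, so it says little when $k$ grows very slowly. {\em (C)} The constants in the running time are large, and we report no experiments. It would be useful to analyze the message passing iteration of Section~\ref{sec:algo} directly.

\appendix
\section{Tree Search: Proofs}

Throughout, $n$ is large. We use the Chernoff, Hoeffding and Bernstein inequalities. In particular, a sum $S$ of independent indicators with mean at most $\bar S$ satisfies
\begin{equation}\label{eq:chernoff}
\Prb(S\ge2\bar S+x)\le e^{-x}.
\end{equation}
Since $s\ge n^c$, failure probabilities $e^{-\Omega(\sqrt s)}$ survive a union bound over all communities and layers.

\subsection{Tree Search: Counting Trees}

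Let $\rho(a,b)=\max_{x>0}x/(a+b(e^x-1))$, and let $x_*$ attain the maximum.

\begin{lemma}\label{lem:gf}
If $0\le z\le\rho(a,b)$, then $\sum_{m\ge0}t_mz^m\le e^{x_*}$. If $z>\rho(a,b)$, then $t_mz^m$ is unbounded. Moreover $\rho(1,1)=1/e$, and $\rho(\chi,1+\chi)=\lambda_*(\chi)$ with $x_*=1-\lambda_*(\chi)$.
\end{lemma}
\begin{proof}
A rooted tree is a set of branches attached to the root. The top node of a branch has weight $a$ if it has no children, and weight $b$ otherwise. By the exponential formula, the trees of height at most $h$ contribute $e^{x_h}$ to the series, where
\[
x_0=0,\qquad x_{h+1}=z\big(a+b(e^{x_h}-1)\big).
\]
If $z\le\rho$, induction gives $x_h\le x_*$. If $z>\rho$, the map has no nonnegative fixed point, so $x_h$ increases to infinity. The radius of convergence is thus $\rho$, and the terms are unbounded beyond it.

For $a=b=1$ we maximize $xe^{-x}$. For $(a,b)=(\chi,1+\chi)$ the stationarity equation is $(1+\chi)e^x(1-x)=1$, and the value there is $1-x$. This gives \eqref{eq:star}.
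\end{proof}

\subsection{Tree Search: Trimming and Voting}

\begin{lemma}[Trimming]\label{lem:trim}
Assume (B2). Let $\epsilon\le1/40$, $\lambda_0\le\lambda$ and $B\ge2+\sqrt{2/(\epsilon\lambda_0)}$, where all three may depend on $n$. Let $Z$ contain each node independently with probability $\epsilon$. Given $Z$, the nodes outside $Z$ are $B$-light independently, and a target node fails to be $B$-light with probability at most $2/(\lambda_0(B-2)^2)\le\epsilon$. W.h.p.\ every community has at most $4Bs/\epsilon$ nodes that are $B$-light.
\end{lemma}
\begin{proof}
Different nodes use disjoint sets of edges. For a target node, \eqref{eq:edge} shows that $\Delta_Z(v)$ has mean at most $2\kappa$ and variance at most $2d\le2\kappa^2/\lambda_0$. Chebyshev's inequality gives the first bound.

For the second bound, only communities with $|V_i|>4Bs/\epsilon$ matter. W.h.p.\ each has $z:=|Z\cap V_i|\ge\epsilon|V_i|/2\ge2Bs$. For $v\in V_i\setminus Z$, the mean of $\Delta_Z(v)$ is $gz\ge2B\kappa$ and its variance is at most $d+gz$. So $v$ is $B$-light with probability at most
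\[
\frac{4(d+gz)}{(gz)^2}\le\frac sz\Big(\frac2{\lambda_0B}+\frac4\kappa\Big)\le\frac{Bs}{2z}\le\frac{Bs}{\epsilon|V_i|}.
\]
Here we used $2/(\lambda_0B)\le\epsilon B$ and $\kappa\to\infty$. Now apply \eqref{eq:chernoff}.
\end{proof}

Algorithm~\ref{alg:search} makes a constant number of passes, so it suffices to analyze one. The definition of $N$ gives
\begin{equation}\label{eq:layers}
\frac1{16I}<\delta_{N+1}\le\frac1{4I},\qquad \epsilon_ts\ge\frac{\epsilon s}{8\sqrt I}\ge\frac{\epsilon\sqrt s}8\quad(t\le N+1).
\end{equation}
Expose $Z$ and its incident edges first, and then the remaining classes and the layers. By Lemma~\ref{lem:trim} and Chernoff bounds, w.h.p.\ the following hold for all $i$ and all $t\le N+1$:
\begin{equation}\label{eq:regular}
\begin{gathered}
|W\cap V_1|\ge(1-5\epsilon)s,\qquad |W\cap V_i|\le Ms,\qquad |F\cap V_1|=(1+o(1))\epsilon s,\\
\tfrac34\epsilon_ts\le|H_t\cap V_1|\le2\epsilon_ts,\qquad |H_t\cap V_i|\le2M\epsilon_ts,\qquad |H_t|\le2\epsilon_tn .
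\end{gathered}
\end{equation}
Lemma~\ref{lem:trim} at level $I$ also shows that w.h.p.\ all but $o(s)$ nodes of $F\cap V_1$ are $I$-light, and that each community has at most $4Is/\epsilon$ such nodes. We condition on an outcome with all these properties. The weights and the edges outside $Z$ keep their original law.

Call $f:W\to\mathbb R$ {\em good} if
\begin{equation}\label{eq:good}
\sum_{W\cap V_1}f\ge\frac{3s}4,\qquad
\max_{i\ne1}\sum_{W\cap V_i}f\le\frac s4,\qquad
\nu\sum_Wf^2+g\max_i\sum_{W\cap V_i}f^2\le\frac{\delta\kappa^2}{16}.
\end{equation}

\begin{lemma}[Voting]\label{lem:vote}
Assume (B2) and $\lambda\ge\lambda_0$. If the score is good w.h.p., then $|\hat V^{(r)}\triangle(F\cap V_1)|=o(s)$ w.h.p.
\end{lemma}
\begin{proof}
The score uses only edges inside $W$. Each vote uses a new set of edges. So, given the past, the decisions within a layer are independent. By \eqref{eq:edge}, \eqref{eq:good} and Chebyshev's inequality, each node of $H_1$ is misclassified with probability at most $\delta_1$.

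Suppose each node of $H_t$ is misclassified with probability at most $\delta_t$, where $t\le N+1$. Since $\delta_t\le1/(32M)$, \eqref{eq:regular} and Chernoff bounds give
\[
|S_t\cap V_1|\ge\frac{\epsilon_ts}2,\qquad \max_{i\neq1}|S_t\cap V_i|\le\frac{\epsilon_ts}8,\qquad |S_t|\le\epsilon_t(4\delta_tn+3s),
\]
except with probability $ne^{-\Omega(\sqrt s)}$. For $v\in H_{t+1}$, the mean of $\Delta_{S_t}(v)$ is then on the correct side of the threshold by at least $\epsilon_t\kappa/8$. Its variance is at most
\[
\nu|S_t|+2g\epsilon_ts\le\epsilon_t\kappa^2(4\delta_t/\lambda_0+3/I).
\]
Using $I\le\kappa$ and then \eqref{eq:layers}, Bernstein's inequality bounds the error probability by
\[
\exp\Big(-\frac{\epsilon_t}{512(\delta_t/\lambda_0+1/I)}\Big)\le\exp(-c_1\epsilon_t/\delta_t).
\]
For $t\le N$, the inequality $e^{-x}\le2/x^2$ bounds this by $128\delta^24^{-t}/(c_1\epsilon)^2\le\delta_{t+1}$, which continues the induction. For $t=N+1$ the bound is at most $\xi$. Thus the nodes of $F$ are misclassified independently, each with probability at most $\xi$. If $n\xi\le s/I$, Markov's inequality finishes the proof.

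Suppose instead that $n\xi>s/I$. Then $I=O(\log n)$, and
\[
s\nu\le I\xi\,n\nu\le I\xi\kappa^2/\lambda_0=I^2\xi(s\nu+\kappa)/\lambda_0 .
\]
As $I^2\xi\to0$, we get $\nu=o(g)$. Since $\nu\ge qg$, also $q=o(1)$. It follows that $sp=(1+o(1))I$ and $nq=O(I^2)$.

Let $S'$ be the set of $I$-light nodes of $S_{N+2}$. W.h.p.\ it contains all but $o(s)$ nodes of $F\cap V_1$. By \eqref{eq:chernoff}, w.h.p.\ it also satisfies
\[
|S'\setminus V_1|\le2\xi n+2\log n,\qquad \max_{i\neq1}|S'\cap V_i|\le8\xi Is/\epsilon+2\log n .
\]
The edges inside $S'$ are still unexposed. The expected number of neighbors that a node of $S'$ has in $S'\setminus V_1$ is at most some $\zeta=O(I^2\xi+I\log n/s)=o(1)$.

Counting paths, the expected number of non-target nodes of $S'$ connected within $S'$ to a target node is at most $2s\sum_{l\ge1}\zeta^l=o(s)$. Next, explore the component of a given node within $S'\setminus V_1$. If it has more than $j$ nodes, the first $j$ explored nodes reveal at least $j$ edges. By the exponential moment bound, this has probability at most $e^{-j+(e-1)\zeta j}$. So w.h.p.\ all components without target nodes have size $O(\log n)$.

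Finally, $S'\cap V_1$ induces an Erd\H{o}s--R\'enyi graph with average degree $(1+o(1))\epsilon I\to\infty$. Its largest component w.h.p.\ contains a $1-o(1)$ fraction of its nodes. Hence the largest component of $S'$ differs from $F\cap V_1$ in $o(s)$ nodes.
\end{proof}

\subsection{Tree Search: Concentration of the Scores}\label{app:scores}

In this section (B2) holds. The pairs $(\psi_u,\phi_u)$ are independent of each other and of the graph, and both entries are bounded in absolute value by a constant $\Gamma$.

\begin{lemma}[Linear score]\label{lem:linear}
Suppose $\E\psi_u\ge(1-\epsilon)a$ on $V_1$, and $\sum_{u\in W\cap V_i}\E\psi_u\le as/8$ for $i\ne1$. If $\lambda\ge16(1+M)\Gamma^2/(a^2\delta)$, then $\psi/a$ is good w.h.p.
\end{lemma}
\begin{proof}
The first two conditions in \eqref{eq:good} follow from \eqref{eq:regular} and Hoeffding's inequality. The left side of the third is at most $(\Gamma/a)^2(n\nu+M\kappa)\le(\Gamma/a)^2(1+M)\kappa^2/\lambda$.
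\end{proof}

For the tree score, fix $a,b>0$ and $\lambda_0>\rho(a,b)$. Choose $\epsilon$ so small that
\[
z_0:=\lambda_0(1-6\epsilon)^2/(1+\epsilon)>\rho(a,b).
\]
This fixes $M$ and $\delta$. By Lemma~\ref{lem:gf}, we can then choose $m\ge1$ with $\lambda_0t_mz_0^m\ge80/\delta$.

\begin{lemma}[Tree score]\label{lem:tree}
For every constant $\lambda_1$ there is $\tau>0$, not depending on $\Gamma$, with the following property. Suppose $\lambda_0\le\lambda\le\lambda_1$ and
\begin{itemize}
\item[(N1)] $\E\psi_u\ge(1-\epsilon)a$ and $\E\phi_u\ge(1-\epsilon)b$ for $u\in V_1$;
\item[(N2)] $\E\psi_u^2\le a$ and $\E\phi_u^2\le(1+\epsilon)b$ for $u\notin V_1$;
\item[(N3)] $\sum_{u\in W\cap V_i}|\E\psi_u|\le\tau s$ for $i\ne1$.
\end{itemize}
Then $\Psi/\mu$ is good w.h.p. It can be computed in $O(n+|E|)$ operations.
\end{lemma}
\begin{proof}
Since $\lambda$ is bounded, $\kappa/d=\lambda/\kappa\to0$. Since $I/\lambda\le\max\{1,n/s\}$, also $s=o(n)$. We have $|Y_{uv}|\le1$, and \eqref{eq:edge} gives
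\begin{equation}\label{eq:Y}
\E Y_{uv}=\frac\lambda s\one\{u\sim v\},\qquad
\E Y_{uv}^2\le\frac\lambda n+\frac\kappa d\cdot\frac\lambda s\one\{u\sim v\}.
\end{equation}
Hence $|\E Y_{uv}^j|\le J_{uv}:=\lambda/n+\lambda\one\{u\sim v\}/s$ for every $j\ge1$. On $W$, the row sums of $J$ are at most $\lambda_1(1+M)$, and its entries are $O(1/s)$.

Let $U$ be a fixed connected graph with one vertex pinned to a given node. Sum over the embeddings of $U$ in $W$ by removing the leaves of a spanning tree one at a time. This gives
\begin{equation}\label{eq:embed}
\sum_{\text{embeddings}}\ \prod_{e\in U}J_e=O(1),\qquad\text{and the sum is $O(1/s)$ if $U$ has a cycle.}
\end{equation}
The coloring weights satisfy $\E\omega(T)=1$, $\E\omega(T)^2\le2$ and $0\le\omega(T)\le1/\pi_m$. Below, $C'$ denotes constants that depend on neither $\Gamma$ nor $\tau$. The $O(\cdot)$ terms may depend on $\Gamma$.

{\bf Claim 1:} {\em $\E\Psi(v)\ge\mu$ for $v\in W\cap V_1$, and $|\E\Psi(v)|\le C'\tau$ for $v\in W\setminus V_1$.}

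By \eqref{eq:Y}, only trees inside the community of $v$ contribute. For $v\in V_1$, (N1) and \eqref{eq:regular} give
\[
\E\Psi(v)\ge\big((1-5\epsilon)s-m\big)^m(\lambda/s)^m(1-\epsilon)^mt_m\ge\mu .
\]
For $v\notin V_1$, fix the shape of the tree and sum first over the position of one leaf. By (N3), that leaf and its edge contribute at most $\lambda\tau$. The rest is at most $C'$ by (N2) and \eqref{eq:embed}.

{\bf Claim 2:} {\em $\sum_{v\in W}\E\Psi(v)^2\le n\big(2(1+\epsilon)^m\lambda^mt_m+C'\tau+o(1)\big)$.}

Expand the sum over triples $(v,T,T')$. There are boundedly many shapes, and $U=T\cup T'$ is connected. If $U$ contains a target node, pin that node in \eqref{eq:embed}. These terms total $O(s)=o(n)$. The terms in which $U$ has a cycle total $O(n/s)=o(n)$. In all remaining terms, $U$ is a tree that avoids $V_1$.

Suppose $T\ne T'$. Some leaf of $U$ then lies in only one of the two trees, because a subtree containing the root and all leaves of $U$ equals $U$. This node is a leaf of the tree containing it. Summing over its position gives at most $\lambda\tau$, as in Claim 1. Every other node carries at most two factors, so (N2) bounds its expectation by $C'$. These terms total at most $C'\tau n$.

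Suppose $T=T'$. By \eqref{eq:Y}, the row sums of $(\E Y_{uv}^2)$ on $W$ are at most $\lambda+o(1)$. Each rooted tree arises from exactly $m!$ pairs consisting of a tree on $\{0,\dots,m\}$ and an embedding that sends $0$ to $v$. By (N2), these terms total at most $2n(\lambda+o(1))^m(1+\epsilon)^mt_m$.

{\bf Claim 3:} {\em For $A\subseteq W$, $j\in\{1,2\}$ and any fixed integer $h\geq1$,}
\[
\E\Big(\sum_{v\in A}\big(\Psi(v)^j-\E\Psi(v)^j\big)\Big)^{2h}=O(|A|^{h}).
\]
Write $\sum_{v\in A}\Psi(v)^j$ as a sum of terms $R$, each indexed by a root in $A$ and $j$ trees through it. Expand the power into expectations $\E\prod_{l=1}^{2h}(R_l-\E R_l)$. Such an expectation vanishes if the node set of one term is disjoint from all the others. Otherwise the union $U$ of all the trees has at most $h$ components, and each contains a root in $A$.

Multiply out the centering. In each resulting product of expectations, every edge of $U$ occurs at least once. Bound one of its moments by $J_e$ and any others by $1$. The node factors and coloring weights are bounded. So the expectation is $O(\prod_{e\in U}J_e)$. By \eqref{eq:embed}, each component sums to $O(|A|)$, which proves the claim.

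Now take $h>1/c$. By Claim 3, Markov's inequality and a union bound over at most $n$ communities, w.h.p.\ all the sums $\sum_{W\cap V_i}\Psi^j$ are within $o(s)$ of their means. Likewise $\sum_W\Psi^2$ is within $o(n)$ of its mean. For small $\tau$, Claim 1 and \eqref{eq:regular} give the first two conditions in \eqref{eq:good}. For small $\tau$, Claim 2 gives
\[
\frac\nu{\mu^2}\sum_W\Psi^2\le\frac{4d(1+\epsilon)^m\lambda^mt_m}{\mu^2}\le\frac{4\kappa^2}{\lambda_0t_mz_0^m}\le\frac{\delta\kappa^2}{20}.
\]
Also $\E\Psi(v)^2=O(1)$ by \eqref{eq:embed}. Therefore $g\max_i\sum_{W\cap V_i}\Psi^2=O(\kappa)=o(\kappa^2)$, and the third condition holds.

It remains to compute $\Psi$. Fix a coloring. For a set $\mathcal C$ of colors, let $A(v,\mathcal C)$ be the sum of $\Phi(T,v)$ over trees in $W$ that use exactly the colors of $\mathcal C$, once each. It is $0$ if $\mathcal C$ omits the color of $v$, and $1$ if $\mathcal C$ consists of that color alone. Otherwise, split off the branch containing the least other color of $\mathcal C$:
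\[
A(v,\mathcal C)=\sum_{\mathcal C'}A(v,\mathcal C\setminus\mathcal C')\sum_{u\in W}Y_{vu}\,A(u,\mathcal C')\cdot
\begin{cases}\psi_u,&|\mathcal C'|=1,\\ \phi_u,&|\mathcal C'|>1.\end{cases}
\]
Here $\mathcal C'\subset\mathcal C$ contains that least color and omits the color of $v$. The recursion needs a constant number of multiplications by $Y$. Each costs $O(n+|E|)$, since $Y$ is a multiple of $X$ minus a rank-one matrix.
\end{proof}

{\bf Proof of Theorem \ref{thm:main}:}
\begin{proof}
By Lemma~\ref{lem:vote}, it suffices to produce a good score. The layers are disjoint, so all steps other than the score also take $O(n+|E|)$ operations in total.

Clipping a random variable $w$ changes its mean by at most $\E w^2/L$. Shift each weight to have mean exactly $\theta$ or $0$, and use that clipping is monotone. Then (B1) gives
\begin{equation}\label{eq:clip}
\E[w_j]_L\ge\theta-(K+\theta^2)/L\quad(j\in V_1),\qquad \E[w_j]_L\le1/L\quad(j\notin V_1).
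\end{equation}

{\em Case (c).} Take $\lambda_0=1$, $\epsilon=1/40$ and the factors \eqref{eq:factors}, with $L=\max\{(K+\theta^2)/(\epsilon\theta),\,8M/\theta\}$. By \eqref{eq:clip}, Lemma~\ref{lem:linear} applies once $\lambda$ exceeds a constant $C(\theta,K)\geq 1$.

{\em Case (b).} If $\lambda\ge C(\theta,K)$, use case (c). Otherwise take $\lambda_0=(1+\eta)\lambda_*(\theta^2)$, $\lambda_1=C(\theta,K)$ and the factors \eqref{eq:factors}. Lemma~\ref{lem:gf} gives $\lambda_0>\rho(a,b)$. Outside the target the weights have mean zero, so
\[
|\E\psi_u|\le\theta/L,\qquad \E\psi_u^2\le\theta^2,\qquad \E\phi_u^2\le1+\theta^2+2\theta/L .
\]
Since $\tau$ does not depend on $\Gamma$, we may choose $L$ last. For a large constant $L$, these bounds and \eqref{eq:clip} give (N1)--(N3). Lemma~\ref{lem:tree} then applies.

{\em Case (a).} Here $\lambda\theta^2\ge(1+\eta-o(1))/e$. As a preliminary step, apply Lemma~\ref{lem:trim} with sampling probability $\theta^{-1/2}$, lower bound $1/(e\theta^2)$ on $\lambda$, and level $2+\sqrt{2e\theta^{5/2}}$. W.h.p.\ every community has $O(\theta^{7/4}s)$ light nodes. Keep only the light nodes with $w_j>\theta-\sqrt\theta$.

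By Chebyshev's inequality, a target node fails the weight test with probability at most $K/\theta$. Any other node passes it with probability at most $(\theta-\sqrt\theta)^{-2}$. So w.h.p.\ we lose only $o(s)$ target nodes, and every other community keeps $O(\theta^{-1/4}s+\log n)=o(s)$ nodes. Also w.h.p.\ the number of nodes kept is $n'\le(1+o(1))n/\theta^2+3s$.

No edge between kept nodes has been examined. They therefore form a block model that satisfies (B2) with the same $s$ and $I$. Its signal-to-noise ratio $\lambda'$ obeys
\[
\frac1{\lambda'}=\frac{n'\nu+\kappa}{\kappa^2}\le\frac{1+o(1)}{\lambda\theta^2}+\frac3I\le\frac e{1+\eta}+o(1).
\]
Run Algorithm~\ref{alg:search} on this graph with $\psi_u=\phi_u=a=b=1$ and $\lambda_0=(1+\eta/2)/e>\rho(1,1)$. Conditions (N1) and (N2) are immediate. Condition (N3) holds for every fixed $\tau$, because the other communities have size $o(s)$. Use Lemma~\ref{lem:linear} if $\lambda'\ge16(1+M)/\delta$, and Lemma~\ref{lem:tree} otherwise.
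\end{proof}

{\bf Proof of Theorem \ref{thm:exact}:}
\begin{proof}
Split the nodes at random into $R\ge4$ parts, where $R$ is a constant with $(1-1/R)^2(1+\eta)>1$. Removing one part multiplies $s$ and $I$ by $1-1/R$, and multiplies $\lambda$ by at least $(1-1/R)^2$. So Theorem~\ref{thm:main} applies to the remaining graph, after doubling $C(\theta,K)$ in case (c). W.h.p.\ its output $S$ has $|S|\le s$, $|S\cap V_1|\ge(3/4-o(1))s$ and $|S\setminus V_1|=o(s)$.

Accept a node $v$ of the removed part if $\Delta_S(v)\ge3\kappa/8$. These edges are independent of $S$. The mean is on the correct side of the threshold by at least $\kappa/3$, and the variance is at most $s(\nu+g)=\kappa^2/I$. Bernstein's inequality and $I\le\kappa$ bound the error probability by $e^{-I/20}=o(1/n)$. Repeat this for each part and take a union bound.
\end{proof}

{\bf Proof of Corollary \ref{cor:chi}:}
\begin{proof}
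Let $h=\min\{\ell,L\}$ and $\theta^2=\Var_Qh$. Both $h$ and $\ell-h$ are nondecreasing functions of $\ell$, so
\[
\E_Ph-\E_Qh=\operatorname{Cov}_Q(\ell,h)\ge\theta^2 .
\]
The bounded weights $(h(w_j)-\E_Qh)/\theta$ therefore satisfy (B1), with mean zero outside the target. As $L\to\infty$, $\theta^2\to\chi$. By continuity of $\lambda_*$, case (b) of Theorems~\ref{thm:main} and~\ref{thm:exact} applies for a large constant $L$, with $\eta/2$ in place of $\eta$.
\end{proof}

\subsection{The Lower Bound}\label{app:lower}

We construct a random variable $\Xi$ of small norm that has the same inner product as $y$ with every degree-$D$ estimator.

Write $\ell_j=\ell(w_j)$ and $r_j=1/(\ell_j+k-1)$. Given the weights, the labels are independent. Node $j$ has label $1$ with probability $\ell_jr_j$, and each other label with probability $r_j$.

Let $\mathcal G$ be the family of connected graphs on subsets of $V$ that contain $o$ and have at most $D$ edges. It includes the single node $o$. For $\beta\in\mathcal G$, let $v(\beta)$ and $e(\beta)$ count nodes and edges. Let $\mathcal E_\beta$ be the event that the nodes of $\beta$ have distinct labels, none equal to $1$. With $(x)_v$ denoting the falling factorial,
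\begin{equation}\label{eq:rainbow}
\Prb(\mathcal E_\beta\mid w)=(k-1)_{v(\beta)}\prod_{j\in V(\beta)}r_j .
\end{equation}

A {\em block} of $\beta$ is a bridge or a maximal 2-connected subgraph. The blocks partition the edges, and two distinct edges share a block exactly when they lie on a common cycle. Each block $A$ has a unique node closest to $o$, called its {\em top}. Let $A^\circ$ be the set of its other nodes. These sets partition $V(\beta)\setminus\{o\}$. A block is a {\em child} of $A$ if its top lies in $A^\circ$, and $A$ is {\em terminal} if it has no child. With $\ell_A=\prod_{j\in A^\circ}\ell_j$, define
\[
h_\beta=\ell_o\prod_{A\text{ not terminal}}\ell_A\prod_{A\text{ terminal}}(\ell_A-1),\qquad
\Xi=\sum_{\beta\in\mathcal G}\frac{h_\beta\one_{\mathcal E_\beta}}{(k-1)_{v(\beta)}}\prod_{e\in\beta}\frac{g(X_e-q)}\nu .
\]

\begin{lemma}[Certificate]\label{lem:cert}
Every polynomial $f$ of degree at most $D$ in $X$ satisfies $\E[f\,\Xi\mid w]=\E[fy\mid w]$.
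\end{lemma}
\begin{proof}
It suffices to take $f=\prod_{e\in\alpha}(X_e-q)/g$ for an edge set $\alpha$ of size at most $D$. Let $S_e$ indicate that the endpoints of $e$ have the same label. Then $\E[fy\mid\sigma,w]=y\prod_{e\in\alpha}S_e$. On $\mathcal E_\beta$, each edge of $\beta$ is Bernoulli$(q)$ given the labels. Hence
\[
\E[f\,\Xi\mid\sigma,w]=\sum_{\beta\in\mathcal G,\ \beta\subseteq\alpha}\frac{h_\beta\one_{\mathcal E_\beta}}{(k-1)_{v(\beta)}}\prod_{e\in\alpha\setminus\beta}S_e .
\]
When we average over $\sigma$, the components of $\alpha$ that avoid $o$ give the same factor on both sides. So we may assume $\alpha\in\mathcal G$. Then $\E[fy\mid w]=\prod_{j\in V(\alpha)}\ell_jr_j$.

Fix $\beta\subseteq\alpha$ in $\mathcal G$, and consider the graph on $V(\alpha)$ with edge set $\alpha\setminus\beta$. Each of its components meets $V(\beta)$, since $\alpha$ is connected. If some component contains two nodes of $\beta$, the term of $\beta$ vanishes, because those nodes must have both equal and distinct labels. As $\beta$ is connected, this happens exactly when some cycle of $\alpha$ has edges both in and outside $\beta$. That is, it happens exactly when $\beta$ is not a union of blocks of $\alpha$.

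Otherwise each component contains exactly one node of $\beta$. Each labeling allowed by $\mathcal E_\beta$ then extends uniquely to a labeling of $V(\alpha)$ with $\prod_{\alpha\setminus\beta}S_e=1$, and the extension avoids label $1$. So the term has conditional mean $h_\beta\prod_{j\in V(\alpha)}r_j$.

It remains to show that
\begin{equation}\label{eq:telescope}
\sum_\beta h_\beta=\prod_{j\in V(\alpha)}\ell_j ,
\end{equation}
where $\beta$ ranges over the sets of blocks of $\alpha$ that are closed under taking parents. For a block $A$, let $G_A$ be the total contribution of all choices among $A$ and its descendants, given that its ancestors are included. We may omit $A$, include it with no child, or include it with at least one child. Thus, with $A'$ ranging over the children of $A$,
\[
G_A=1+(\ell_A-1)+\ell_A\Big(\prod_{A'}G_{A'}-1\Big)=\ell_A\prod_{A'}G_{A'} .
\]
The left side of \eqref{eq:telescope} is $\ell_o$ times the product of $G_A$ over the blocks with top $o$. Induction now gives \eqref{eq:telescope}.
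\end{proof}

\begin{lemma}[Norm of the certificate]\label{lem:norm}
Under the assumptions of Theorem~\ref{thm:lower}, $\E\,\Xi^2\le3(1+\chi)/k^2$ for large $n$.
\end{lemma}
\begin{proof}
Put $\gamma=g^2/\nu$. Since $\lambda\le1$ and $\kappa\to\infty$, we have $n\gamma/k^2=\lambda/(1-\lambda/\kappa)=(1+o(1))\lambda$. In particular $\gamma D=o(1)$.

Given $w$, the terms of $\Xi$ are orthogonal. Indeed, if $e\in\beta\setminus\beta'$, then on $\mathcal E_\beta$ the factor $X_e-q$ has mean zero given the labels. The weights are independent, and $w_j$ has density $1/(kr_j)$ with respect to $Q$. So \eqref{eq:rainbow} gives
\[
\E\,\Xi^2=\sum_{\beta\in\mathcal G}\frac{\gamma^{e(\beta)}\,\E_Qh_\beta^2}{k^{v(\beta)}(k-1)_{v(\beta)}},
\]
where $\E_Q$ draws all weights from $Q$. We have $\E_Q\ell_A^2=(1+\chi)^{|A^\circ|}$ and $\E_Q(\ell_A-1)^2=(1+\chi)^{|A^\circ|}-1$. Each leaf of $\beta$ gives a terminal block with $|A^\circ|=1$. Therefore
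\[
\E_Qh_\beta^2\le(1+\chi)^{v(\beta)}\Big(\frac\chi{1+\chi}\Big)^{\lf(\beta)} .
\]

A graph $\beta$ on $m+1\le D+1$ nodes consists of a spanning tree and a subset of at most $mD$ further pairs. Each added edge contributes a factor $\gamma$ and destroys at most two leaves. Summing over these subsets multiplies the bound for the tree by at most $(1+\gamma(1+1/\chi)^2)^{mD}$. There are at most $n^m/m!$ choices of node set, and $(k-1)_{m+1}\ge(k-D-1)^{m+1}$. With $t_m$ taken for $(a,b)=(\chi,1+\chi)$, we obtain
\[
\E\,\Xi^2\le\frac{1+\chi}{k(k-D-1)}\sum_{m\ge0}t_mz^m,\qquad
z=\frac{n\gamma\,e^{\gamma D(1+1/\chi)^2}}{k(k-D-1)}=(1+o(1))\lambda .
\]
For large $n$ we have $z\le\lambda_*(\chi)$, so the series is at most $e$ by Lemma~\ref{lem:gf}. Since $D+1=o(k)$ and $e<3$, the lemma follows.
\end{proof}

{\bf Proof of Theorem \ref{thm:lower}:}
\begin{proof}
Lemma~\ref{lem:cert}, applied for each $w$, gives $\E[fy]=\E[f\,\Xi]$. Together with Lemma~\ref{lem:norm}, this yields
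\[
\E(f-y)^2=\frac1k+\E(f-\Xi)^2-\E\,\Xi^2\ge\frac1k-\frac{3(1+\chi)}{k^2}. \qedhere
\]
\end{proof}

\end{document}
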